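\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Wolf's Conjecture on Noisy Runlength-Limited Channels:
Where It Holds and Where It Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wolf conjectured in 1988 that the capacity of a binary symmetric channel with
$(d,k)$-runlength-limited inputs is at least the product of the noiseless capacity
$C_{d,k}$ and the capacity of the unconstrained channel. We show that the answer
depends on the density ratio $\rho=(d+1)C_{d,k}$. If $\rho\le2$, which includes all
constraints with $d\le3$ or $k\le d+3$, the product bound holds on every
binary-input memoryless symmetric channel. If $d\ge1$ and $\rho>4d/(d+1)$, it fails
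on sufficiently noisy binary symmetric channels, so the conjecture is false in
general. As $\rho\to\infty$, we locate the crossover probability at which the bound
breaks down, to first order in the exponent. For the $(d,\infty)$ constraint it is
$\exp(-(2+o(1))d/\log_2^2d)$. In the same limit, the capacity of the constrained
binary symmetric channel is asymptotic to a minimum of two terms instead of a
product, uniformly in the noise. The range $2<\rho\le4d/(d+1)$ remains open.
\end{abstract}

\section{Introduction}

Runlength-limited (RLL) sequences are the standard inputs of magnetic and optical
recording channels \cite{Immink}. The noiseless capacity $C_{d,k}$ of the
$(d,k)$-RLL constraint is easy to compute, and so is the capacity $C(W)$ of a
binary-input memoryless symmetric (BMS) channel $W$. The capacity $C_{d,k}(W)$ of
the two together is not known in general. Wolf \cite{Wolf} conjectured that, when
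$W$ is a binary symmetric channel (BSC),
\begin{equation}\label{eq:wolf}
C_{d,k}(W)\ \ge\ C_{d,k}\cdot C(W).
\end{equation}
We take this statement from Li and Han \cite{LiHan}, who record it as open; see also
\cite{RK22}. We call \eqref{eq:wolf} the \emph{product bound}.

For the binary erasure channel (BEC), the product bound was proved in \cite{LiHan}.
Rameshwar and Kashyap \cite{RK20} derived it from a dynamic program (DP) for the
reverse directed information. On the BSC, their method gives the bound of Zehavi and
Wolf \cite{ZW}, which never exceeds the right side of \eqref{eq:wolf} (see
Section~\ref{sec:look}). The weaker bound $C_{d,k}+C(W)-1$ follows by averaging over
cosets of a linear code \cite{PK}. Further lower bounds appear in
\cite{SK,Ordentlich} and upper bounds in \cite{Thangaraj}. Expansions for a fixed
constraint are given at low noise in \cite{HM,JS} and at high noise in
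\cite{Pfister}.

In this paper, we prove the conjecture for one range of constraints and disprove it
for another. The relevant parameter is the \emph{density ratio}
$\rho=(d+1)C_{d,k}$, a classical figure of merit in recording \cite{Immink}. For
$\rho\le2$, we prove \eqref{eq:wolf} on all BMS channels. This covers the $(0,k)$,
$(1,3)$, $(1,7)$, $(2,7)$ and $(2,10)$ constraints used in practice. The proof
follows a suggestion at the end of \cite{RK20}, namely to estimate the forward
directed information that the DP bound discards. We bound this term from below in
closed form, and show that it covers the shortfall of the DP bound at every noise
level.

For $\rho>4$, an elementary bound on the number of $1$s in a codeword already gives
counterexamples at high noise. A finer analysis shows that, for large $\rho$, the
failure extends to extremely low noise. A spurious $1$ near a transmitted $1$ costs
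the receiver one bit whenever either of the two could be the true one. Each
transmitted $1$ has on the order of $2^\rho$ such positions around it. On a BSC with
small crossover probability $p$, the loss per transmitted $1$ is therefore at least
of order $2^\rho p$, while \eqref{eq:wolf} allows about $\rho p\log(1/p)$. We prove
matching bounds that turn this comparison into an asymptotically sharp threshold.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the
theorems. Section~\ref{sec:look} develops the lower bound on the forward term, and
Section~\ref{sec:low} estimates the loss at low noise. The theorems are proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\log$ for $\log_2$, $h$ for the binary entropy function, $\bar a=1-a$ and
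$a*p=a\bar p+\bar ap$. For numbers $q,q'\in[0,1]$, $D(q\|q')$ is the divergence
between the corresponding Bernoulli laws. For a crossover probability $p\in[0,1/2]$,
put
\begin{gather*}
\theta=1-2p,\qquad v=\theta^2,\\
\Delta(p)=h(p)-4p\bar p,\qquad D_p=\theta\log(\bar p/p).
\end{gather*}
We use the series
\begin{equation}\label{eq:series}
1-h(p)=\Phi(v):=\sum_{j\ge1}c_jv^j,\quad c_j=\frac1{2j(2j-1)\ln2}.
\end{equation}
Here $\sum_jc_j=1$, so $\Delta(p)=v-\Phi(v)\ge0$. With $u=(1-2a)^2$, we have
$1-h(a*p)=\Phi(uv)$.

\subsection{Channel Model}
Fix $0\le d<k\le\infty$, and let $m=k-d$. A \emph{run} is a word $0^{d+g}1$ with
$0\le g\le m$. We call $g$ its \emph{gap} and the final $1$ its \emph{pulse}. The set
$\mathcal S_n$ of admissible inputs consists of the length-$n$ prefixes of
concatenations of runs. This is the $(d,k)$-RLL input-constrained (RIC) channel of
\cite{RK20} with initial state $0$. The noise acts on the constrained sequence
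itself.

Up to equivalence, a BMS channel $W$ is a BSC whose crossover probability
$P\in[0,1/2]$ is drawn independently at each use and shown to the receiver
\cite[Ch.~4]{RU}. Thus $C(W)=\E[1-h(P)]$, and $W$ is a BEC if and only if
$P\in\{0,1/2\}$ almost surely. Put $\Delta_W=\E\Delta(P)$. The constrained capacity
is (cf.\ \cite[Sec.~4.6]{Gallager})
\[
C_{d,k}(W)=\lim_{n\to\infty}\frac1n\max I(X^n;Y^n),
\]
where the maximum is over input laws on $\mathcal S_n$. For the BSC$(p)$, we write
$C_{d,k}(p)$.

\subsection{The Maxentropic Input}
A \emph{renewal input} has i.i.d.\ gaps $G_1,G_2,\ldots$, distributed as some $G$
with finite mean. Its run length is $L=d+1+G$, and its \emph{hazards} are
$a_i=\Pr(G=i\mid G\ge i)$.

Let $z=2^{-C_{d,k}}$. It is standard \cite{ZW} that $\sum_{g=0}^mz^{d+1+g}=1$.
Hence
\[
N:=2^\rho=z^{-(d+1)}=\sum_{g=0}^mz^g .
\]
The \emph{maxentropic input} is the renewal input with
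$\Pr(G=g)=z^{d+1+g}=z^g/N$.

For a pulse between gaps $g$ and $g'$, call an integer shift $s\ne0$
\emph{admissible} if $g+s$ and $g'-s$ both lie in $[0,m]$. Under the maxentropic
input, the mean number of admissible shifts of a pulse is
\begin{equation}\label{eq:Sigma}
\Sigma=2\sum_{j\ge1}\Pr(G\ge j)\Pr(G\le m-j).
\end{equation}

\begin{lemma}\label{lem:facts}
The maxentropic input has the following properties.
\begin{enumerate}
\item[(a)] $a_i=1/\sum_{g=0}^{m-i}z^g\ge a_0=1/N$. Also $z\ge1-1/N$ and
$a_0\ge(1-a_0)^{d+1}$.
\item[(b)] $\Pr(G\ge j)\le(1-1/N)^j$, $\E G\le N-1$ and $d+1\ge(N-1)\ln N$.
\item[(c)] $\sum_i\Pr(G\ge i)h(a_i)=H(G)=C_{d,k}\,\E L$.
\item[(d)] $2N/3-2\le\Sigma\le2N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the law of $G$, from $N\le1/(1-z)$ and from $a_0=z^{d+1}$. The
first two claims in (b) follow from $a_i\ge1/N$, and the third from
$\ln N=(d+1)\ln(1/z)\le(d+1)/(N-1)$. Part (c) is the chain rule, together with the
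fact that a run of length $l$ has probability $z^l$. In (d), the upper bound follows
from $\Sigma\le2\E G$. For the lower bound, each value of $G$ has probability at
most $1/N$, so both factors in \eqref{eq:Sigma} are at least $(1-j/N)^+$.
\end{proof}

\section{Main Results}\label{sec:main}

Our first theorem proves Wolf's conjecture for small density ratio, and for a wider
class of channels than was conjectured.

\begin{theorem}\label{thm:true}
If $\rho\le2$, then $C_{d,k}(W)\ge C_{d,k}\,C(W)$ for every BMS channel $W$. In
particular, this holds whenever $d\le3$ or $k\le d+3$.
\end{theorem}

The second theorem shows that some restriction on the constraint is necessary.

\begin{theorem}\label{thm:false}
\emph{(a)} If $d\ge1$ and $\rho>4d/(d+1)$, then \eqref{eq:wolf} fails on the
BSC$(p)$ for all $p<1/2$ sufficiently close to $1/2$. This applies to $(d,\infty)$
for every $d\ge38$.

\emph{(b)} If a BMS channel is not a BEC, then \eqref{eq:wolf} fails on it for
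$k=\infty$ and all sufficiently large $d$.
\end{theorem}

\begin{remark}
By part (b) and \cite{LiHan,RK20}, erasure channels are exactly the BMS channels
that satisfy the product bound for all RLL constraints. For a numerical
counterexample to the conjecture, take $(d,k)=(100,\infty)$ and $p=0.1$. By
\eqref{eq:weight2} below, the capacity is less than $0.0252$, while the product
exceeds $0.0257$.
\end{remark}

For large density ratio, we can say at which noise levels the bound holds.

\begin{theorem}\label{thm:threshold}
For every $\eta\in(0,1)$, there is a $\rho_0$ such that, for all $(d,k)$ with
$\rho\ge\rho_0$, the product bound on the BSC$(p)$
\begin{itemize}
\item holds for $0\le p\le2^{-(1+\eta)\Sigma/\rho}$, and
\item fails for $2^{-(1-\eta)\Sigma/\rho}\le p<1/2$.
\end{itemize}
For $k=\infty$ and $d\to\infty$, we have
$2^{-\Sigma/\rho}=\exp(-(2+o(1))d/\log^2d)$.
\end{theorem}

The last theorem gives the law that replaces the product in this regime. It also
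shows that the bound of \cite{ZW,RK20} is then asymptotically optimal.

\begin{theorem}\label{thm:min}
As $\rho\to\infty$, uniformly in $(d,k)$ and in $p\in(0,1/2)$,
\[
C_{d,k}(p)=(1+o(1))\min\Bigl\{C_{d,k},\ \frac{D_p}{d+1}\Bigr\}.
\]
The same formula holds for the DP lower bound \eqref{eq:DP}.
\end{theorem}

\section{Lookahead Formulation}\label{sec:look}

\subsection{From the DP Bound to a Lookahead Bound}
For a renewal input, place the time origin just after the $d$ compulsory zeros of
the first run. The first two pulses are then at $G_1$ and $G_1+d+1+G_2$. For
$\ell\ge0$, define
\[
J_i(\ell)=I(X_i;Y_i^{i+\ell}\mid G_1\ge i).
\]

\begin{lemma}\label{lem:look}
For every renewal input, every BMS channel and every $\ell\ge0$,
\begin{equation}\label{eq:look}
C_{d,k}(W)\ge\frac1{\E L}\sum_i\Pr(G\ge i)\,J_i(\ell).
\end{equation}
Moreover, $C_{d,k}(W)\ge I(G_1;Y_0^\infty)/\E L$.
\end{lemma}
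\begin{proof}
In the original time coordinates, the chain rule gives
\[
I(X^n;Y^n)\ge\sum_{t\le n-\ell}I(X_t;Y_t^{t+\ell}\mid X^{t-1}).
\]
If the current run has produced $d+i$ zeros before time $t$, the conditional
information in the $t$-th term is $J_i(\ell)$. By the renewal-reward theorem, the
expected fraction of such times tends to $\Pr(G\ge i)/\E L$. This proves
\eqref{eq:look}.

Now let $\ell\to\infty$. Given $G_1\ge i$, the outputs $Y_0^{i-1}$ are independent
of $(X_i,Y_i^\infty)$. The chain rule over the events $\{G_1=i\}$ therefore
identifies the limit of the sum in \eqref{eq:look} as $I(G_1;Y_0^\infty)$.
\end{proof}

For the BSC, taking $\ell=0$ and optimizing over the gap law gives the DP bound of
\cite{ZW,RK20}:
\begin{equation}\label{eq:DP}
C_{d,k}(p)\ge\sup_G\frac1{\E L}\sum_i\Pr(G\ge i)\,[h(a_i*p)-h(p)].
\end{equation}
(For $k=\infty$, constant hazards suffice, since
$\E L=\sum_i\Pr(G\ge i)(1+da_i)$.) The $\ell=0$ term is the reverse directed
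information rate. By the conservation law \cite{Massey}, whatever lookahead adds to
it is a lower bound on the forward term $I(X^{n-1}\to Y^n)/n$ in the limit.

Chebyshev's sum inequality gives $\Phi(uv)\ge\Phi(u)\Phi(v)$, that is,
$h(a*p)-h(p)\le h(a)(1-h(p))$. So \eqref{eq:DP} never exceeds the product. In the
other direction, $\Phi(uv)\le v\Phi(u)$; see \cite{Ordentlich} for a similar use of
\eqref{eq:series}. Hence
\[
\Phi(v)-\Phi(uv)\ge\Phi(v)(1-\Phi(u))-\Phi(u)(v-\Phi(v)).
\]
Averaging over $P$ bounds the shortfall on any BMS channel:
\begin{equation}\label{eq:deficit}
J_i(0)\ge h(a_i)\,C(W)-(1-h(a_i))\,\Delta_W .
\end{equation}

\subsection{The Gain from Lookahead}
Let $U\sim\mathrm{Ber}(a)$. Let $V=0$ if $U=1$, and let $V\sim\mathrm{Ber}(b)$ if
$U=0$. Send $U$ and $V$ through $W$, with outputs $Y_0$ and $Y_1$, and define
\[
\Gamma_W(a,b)=I(U;Y_1\mid Y_0).
\]
This function is convex in $b$, because mutual information is convex in the channel.
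It vanishes at $b=0$. The next lemma shows that the gains from successive outputs
add up.

\begin{lemma}\label{lem:add}
Let $1\le\ell\le d$ and $a_i<1$, and put $b_{ij}=\Pr(G=i+j\mid G>i)$. Then
\[
J_i(\ell)\ge J_i(0)+\sum_{j=1}^\ell\Gamma_W(a_i,b_{ij}).
\]
\end{lemma}
\begin{proof}
Condition on $G_1\ge i$, and shift time so that $i=0$. If $X_0=1$, then
$X_1=\dots=X_\ell=0$. If $X_0=0$, then $X_j=1$ with probability $b_{ij}$. It suffices
to prove
\begin{equation}\label{eq:super}
I(X_0;Y_1^\ell\mid Y_0)\ge\sum_{j=1}^\ell I(X_0;Y_j\mid Y_0).
\end{equation}
Condition also on all crossover probabilities and on $Y_0$. Let $Q$ be the law of the
output bits $Y_1^\ell$, let $Q^x$ be their law given $X_0=x$, and let
$\beta_j=\Pr(X_j=1)$.

The window $X_1^\ell$ contains at most one pulse, so its entries are negatively
associated \cite{JP}. We verify directly the consequence that we need. Take real
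numbers $t_j$, all of one sign, and put $f_j(x)=\E[2^{t_jY_j}\mid X_j=x]$. The
numbers $e_j=\beta_j(f_j(1)/f_j(0)-1)$ are at least $-1$ and have a common sign. So
$1+\sum_je_j\le\prod_j(1+e_j)$, and
\[
\E_Q2^{\sum_jt_jY_j}=\Bigl(1+\sum_je_j\Bigr)\prod_jf_j(0)\le\prod_j\E_Q2^{t_jY_j}.
\]
The variational formula for divergence now gives
\[
D(Q^x\|Q)\ge\sum_j\bigl(t_j\E_{Q^x}Y_j-\log\E_Q2^{t_jY_j}\bigr).
\]
For every $j$, we have $\E_{Q^1}Y_j\le\E_QY_j\le\E_{Q^0}Y_j$. We may thus optimize
over $t_j\le0$ when $x=1$, and over $t_j\ge0$ when $x=0$. In both cases, the right
side becomes the sum of the divergences between the marginals. Averaging gives
\eqref{eq:super}.
\end{proof}

The gain can be compared with the shortfall in \eqref{eq:deficit} on all channels at
once.

\begin{lemma}\label{lem:gain}
For every BMS channel $W$, every $a\in[1/4,1/2]$ and every $b\in[0.192,1]$,
\[
\Gamma_W(a,b)\ge\tfrac49\,\bar a\,b\,\Delta_W .
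\]
\end{lemma}
\begin{proof}
By convexity in $b$, we may take $b=0.192$.

\emph{Step 1: Reduction to the BSC.} Let $\Gamma_{p,p'}$ and $T_{p,p'}$ be the values
of $I(U;Y_1\mid Y_0)$ and $I(Y_0;Y_1)$ when $U$ is sent over the BSC$(p)$ and $V$
over the BSC$(p')$. Then $\Gamma_{p,p'}=I(U;Y_1)-T_{p,p'}$, and the first term
depends only on $p'$.

For $p\le p'$, let $Y_0,Y_1$ be outputs of the BSC$(p)$, and degrade them
independently to outputs $Y_0',Y_1'$ of the BSC$(p')$. By data processing,
\begin{align*}
T_{p,p}-T_{p',p}&=I(Y_0;Y_1\mid Y_0')\\
&\ge I(Y_0;Y_1'\mid Y_0')=T_{p,p'}-T_{p',p'} .
\end{align*}
Hence $\Gamma_{p,p'}+\Gamma_{p',p}\ge\Gamma_{p,p}+\Gamma_{p',p'}$. Averaging over
two independent copies of $P$ gives $\Gamma_W\ge\E\Gamma_{P,P}$. So it is enough to
treat the BSC$(p)$. As $\Delta(0)=\Delta(1/2)=0$, we may assume $0<p<1/2$.

Put $\omega_y=\Pr(Y_0=y)$ and $\alpha_y=\Pr(U=0\mid Y_0=y)$. Also put
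$q=p+\theta b$ and $q_y=p+\theta b\alpha_y$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_{p,p}=\sum_y\omega_y\bigl[\bar\alpha_yD(p\|q_y)+\alpha_yD(q\|q_y)\bigr].
\end{equation}

\emph{Step 2: The case $p\le0.02$.} We have $\omega_1\alpha_1=\bar ap$ and
$\omega_1\ge a$, so $\alpha_1\le3p$. Thus $q_1\le1.576p\le b\le q$. Keeping one term
of \eqref{eq:Gamma},
\[
\Gamma_{p,p}\ge\bar a\,p\,D(b\,\|\,1.576p).
\]
Since $\Delta(p)\le p(\log(e/p)-4+4p)$, it suffices to show that
\[
\psi(p):=D(b\,\|\,1.576p)-\tfrac49b\,(\log(e/p)-4+4p)
\]
is positive. Now
\[
p\,\psi'(p)\ln2\le-\frac{b-1.576p}{1-1.576p}+\frac49b<-0.16+0.086<0 .
\]
Therefore $\psi(p)\ge\psi(0.02)>0.289-0.271>0$.

\emph{Step 3: The case $p\ge0.02$.} Let $f=-h$. The bracket in \eqref{eq:Gamma}
equals $\bar\alpha_yf(p)+\alpha_yf(q)-f(q_y)$. This is
$\alpha_y\bar\alpha_y(q-p)^2$ times the second divided difference of $f$ at
$p,q_y,q$.

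By the Hermite--Genocchi formula, the divided difference is half the mean of $f''$
at a uniformly random convex combination of the three points. The function
$f''(s)=1/(s\bar s\ln2)$ is convex, so the bracket is at least
\[
\tfrac12\,\alpha_y\bar\alpha_y\,vb^2\,f''\bigl(p+\theta b(1+\alpha_y)/3\bigr).
\]
The weights $\omega_y\alpha_y\bar\alpha_y=a\bar ap\bar p/\omega_y$ are proportional
to $\omega_{1-y}$. Their sum is $(1-u)(1-v)/(4(1-uv))$, where $u=(1-2a)^2$. Since
$\omega_0\ge\omega_1$ and $\alpha_0\ge\alpha_1$,
\[
\sum_y\omega_{1-y}\alpha_y\le\sum_y\omega_y\alpha_y=\bar a\le3/4 .
\]
Apply Jensen's inequality once more, and use that $f''$ decreases on $(0,1/2]$. The
argument of $f''$ is then at most $p+\frac7{12}b\theta=p+0.112\,\theta$, where
$f''\ge4/((1-0.6v)\ln2)$.

Finally, $(1-u)/(1-uv)\ge\bar a/(1-v/4)$, because this is equivalent to
$(4a-1)(1-v\bar a)\ge0$. Altogether,
\[
\Gamma_{p,p}\ge\frac{\bar a\,b^2\,v(1-v)}{2\ln2\,(1-v/4)(1-0.6v)} .
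\]
It remains to prove, for $0<v\le0.9216$, that
\begin{equation}\label{eq:Rv}
R(v):=\Bigl(1-\frac v4\Bigr)(1-0.6v)\frac{v-\Phi(v)}{v(1-v)}\le\frac{9b}{8\ln2}.
\end{equation}
The right side exceeds $0.311$.

By \eqref{eq:series}, the fraction in $R$ equals $\sum_{i\ge0}t_iv^i$, where
\[
t_i=\sum_{j\ge i+2}c_j=\frac1{\ln2}\int_0^1\frac{x^{2i+2}}{1+x}\,dx .
\]
The sequence $(t_i)$ is log-convex by the Cauchy--Schwarz inequality, and its first
terms are $0.2786\ldots$, $0.1584\ldots$, $0.1103\ldots$. For $i\ge2$, the
coefficient of $v^i$ in $R$ is $t_i-0.85t_{i-1}+0.15t_{i-2}$. For $i=2$, it exceeds
$0.017$. For $i\ge3$, put $\tau=t_{i-1}/t_{i-2}\ge t_2/t_1>0.69$. The coefficient is
then at least $t_{i-2}(\tau-0.25)(\tau-0.6)>0$.

So $R$ is convex, and only the endpoints need to be checked. We have
$R(0)=t_0<0.279$. From $h(0.02)<0.14145$, we get $R(0.9216)<0.301$. This proves
\eqref{eq:Rv}.
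\end{proof}

\section{$(d,k)$-RIC Channels at Low Noise}\label{sec:low}

In this section, $W$ is the BSC$(p)$, and $G$ has the maxentropic law. We estimate
the normalized loss
\[
\Lambda(p)=(d+1)\bigl(C_{d,k}-C_{d,k}(p)\bigr).
\]
The product bound is equivalent to $\Lambda(p)\le\rho\,h(p)$. Unlike the expansions
in \cite{HM,JS}, the following two estimates are uniform over the constraints. Their
term $p\Sigma$ is hidden in the $O(p)$ remainder when $(d,k)$ is fixed.

\begin{lemma}\label{lem:upperloss}
There is an absolute constant $A$ such that, for $N\ge2$ and $0<p\le N^{-4}$,
\[
\Lambda(p)\le p\,\Sigma+A\,p\log(1/p).
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:look} and \ref{lem:facts}(c), and since $\E L\ge d+1$, we have
$\Lambda(p)\le H(G_1\mid Y_0^\infty)$.

Let $M=\min\{d,\lceil N^2\rceil\}$. By Lemma~\ref{lem:facts}(b),
\[
\E(G-M)^+\le N(1-1/N)^{M+1}\le1 .
\]
For $M=d$, the last step is Lemma~\ref{lem:facts}(a). Otherwise, it follows from
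$Ne^{-N}\le1$.

From the output, we form a list of at most two candidates for $G_1$. Let $F<F'$ be
the positions of the first two $1$s in $Y_0^\infty$. If $F'>F+M$, the list is
$\{F\}$. Otherwise, let $F''$ be the position of the first $1$ after $F+d$. The list
then consists of those $g\in\{F,F'\}$ for which both $g$ and $F''-d-1-g$ lie in
$[0,m]$.

Let $T=G_1+d+1+G_2$ be the position of the second pulse, and let
$\mathcal R=[0,G_1+M]\cup[d+1,T]$. Let $\mathcal B$ be the event that the channel
does at least one of the following:
\begin{itemize}
\item it flips position $G_1$;
\item it flips a position in $[0,G_1-M)$;
\item it flips two or more positions in $\mathcal R$.
\end{itemize}
As $|\mathcal R|\le2G_1+G_2+M+2$, we have $\E|\mathcal R|^2=O(N^4)$. Hence
\[
p\le\Pr(\mathcal B)\le2p+p^2\,\E|\mathcal R|^2=O(p).
\]

Suppose that $\mathcal B$ does not occur. If there is no flip in $[0,G_1+M]$, the
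list is $\{G_1\}$, because $M\le d$. Otherwise, the only flip in $\mathcal R$ is at
$G_1+s$, with $0<|s|\le M$. Then $\{F,F'\}=\{G_1,G_1+s\}$ and $F'\le F+d<T$, so
$F''=T$. The list contains $G_1$, and it has a second element only if the shift $s$
is admissible. The probability of a flip at an admissible shift is at most
$p\Sigma$. It follows that
\[
H(G_1\mid Y_0^\infty)\le h(\Pr(\mathcal B))+p\Sigma+\Pr(\mathcal B)H(G_1\mid\mathcal B).
\]
A nonnegative integer random variable with mean $\mu$ has entropy at most
$\log(e(1+\mu))$, and $\E[G_1\mid\mathcal B]\le N/p\le p^{-5/4}$. So the first and
third terms are both $O(p\log(1/p))$.
\end{proof}

The converse must cover all inputs, including those that pack their pulses tightly
so that few shifts are admissible. We use the dual capacity bound, as in
\cite{Thangaraj}, with a test distribution that favours exactly those inputs.

\begin{lemma}\label{lem:lowerloss}
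For every $\eta\in(0,1)$, there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and
$0<p\le c/N$,
\[
\Lambda(p)\ge(1-\eta)\,p\,\Sigma .
\]
\end{lemma}
\begin{proof}
It is enough to obtain the factor $(1-\eta)^4$. Let $K=\lceil\kappa N\rceil$, for a
constant $\kappa$. Let $\nu(g,g')\in[0,2K]$ count the admissible shifts with
$|s|\le K$, and let $\Sigma_K=\E\nu(G_1,G_2)$. By Lemma~\ref{lem:facts}(b),
$\Sigma-\Sigma_K\le2Ne^{-\kappa}$. By Lemma~\ref{lem:facts}(d), we can fix
$\kappa=\kappa(\eta)$ so that $\Sigma_K\ge(1-\eta)\Sigma$ for large $N$. For large
$N$, we also have $2K\le d$.

Put $\beta=(1-\eta)p$. Choose $c\le1$ so small that $p\le c/N$ implies
\begin{equation}\label{eq:small}
p\,\bar p^{\,6K+2}\log(1+2^{-6\beta K})\ge\beta,\qquad3\beta K\le\eta .
\end{equation}

\emph{Step 1: The test distribution.} For $x\in\mathcal S_n$ whose complete runs have
gaps $g_1,\dots,g_r$, let $\Psi(x)=\sum_{j=1}^{r-1}\nu(g_j,g_{j+1})$. Define
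\begin{gather*}
Z_n=\sum_{x\in\mathcal S_n}2^{-\beta\Psi(x)},\\
Q(y)=\frac1{Z_n}\sum_{x\in\mathcal S_n}2^{-\beta\Psi(x)}W^n(y|x).
\end{gather*}

Fix the input $x$. The \emph{window} of a pulse is the set of positions within
distance $K$ of it. These windows are disjoint. Given the output $y$, call pulse
$j\le r-1$ \emph{marked} if the windows of pulse $j$ and its neighbours contain
exactly one flip in total, and this flip lies in the window of pulse $j$, at an
admissible shift. The number $n_*$ of marked pulses satisfies
\[
\E n_*\ge p\,\bar p^{\,6K+2}\,\Psi(x).
\]

No two consecutive pulses are marked. Hence we may move any subset of the marked
pulses to their flipped positions, and obtain distinct words $x'\in\mathcal S_n$. The
output is $1$ at both the old and the new position of each moved pulse, so
$W^n(y|x')=W^n(y|x)$. Each move affects at most three terms of $\Psi$, and so raises
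$\Psi$ by at most $6K$. Summing over the subsets,
\[
Q(y)\ge Z_n^{-1}2^{-\beta\Psi(x)}W^n(y|x)\,(1+2^{-6\beta K})^{n_*}.
\]
By \eqref{eq:small}, it follows that $D(W^n(\cdot|x)\|Q)\le\log Z_n$ for every
$x\in\mathcal S_n$. Therefore $I(X^n;Y^n)\le\log Z_n$ for every input law.

\emph{Step 2: The growth of $Z_n$.} Put
\[
\xi=(1-\eta)^2\beta\Sigma_K/(d+1).
\]
For large $N$, we have $(d+1)\xi\le2c<\rho$, so $z2^\xi<1$. Split each word into
complete runs and trailing zeros. Since a run of length $l$ has probability $z^l$,
\begin{multline*}
\sum_nZ_n(z2^\xi)^n\\
\le\frac1{1-z2^\xi}\sum_{r\ge0}\E\,2^{\xi\sum_{j\le r}L_j-\beta\sum_{j<r}\nu_j},
\end{multline*}
where $L_j=d+1+G_j$ and $\nu_j=\nu(G_j,G_{j+1})$. The $\nu_j$ with $j$ even are
i.i.d., and so are those with $j$ odd. By H\"older's inequality with three factors,
the term of index $r\ge1$ is at most
\[
(\E2^{3\xi L})^{r/3}\,(\E2^{-3\beta\nu_1})^{(r-1)/3}.
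\]

From $e^{-x}\le1-x+x^2/2$, $\nu_1\le2K$ and \eqref{eq:small}, we get
\[
\log\E2^{-3\beta\nu_1}\le-3(1-\eta)\beta\Sigma_K .
\]
The tail bound in Lemma~\ref{lem:facts}(b) gives
$\E e^{sG}\le1/(1-(N-1)(e^s-1))$ for $s\ge0$, whenever the denominator is positive.
Since $N/(d+1)\to0$, and hence $\xi N\to0$, we obtain for large $N$ that
\[
\log\E2^{3\xi L}\le3\xi(d+1)+O(\xi N)<3(1-\eta)\beta\Sigma_K .
\]
So the series converges. Thus $C_{d,k}(p)\le C_{d,k}-\xi$, which gives
$\Lambda(p)\ge(1-\eta)^4p\Sigma$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
The hypothesis $\rho\le2$ says that $a_0\ge1/4$ for the maxentropic input. It holds
if $k\le d+3$, since $N\le m+1$. It holds if $d\le3$, since
$a_0\ge(1-a_0)^{d+1}$ and $(3/4)^4>1/4$.

We use the maxentropic input in \eqref{eq:look}. By Lemma~\ref{lem:facts}(c), it
suffices to show, for some $\ell$, that
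\begin{equation}\label{eq:goal}
\sum_{i<m}\Pr(G\ge i)\bigl[J_i(\ell)-h(a_i)C(W)\bigr]\ge0 .
\end{equation}
The term $i=m$, if there is one, vanishes because $a_m=1$.

\emph{Case 1: $d\ge1$.} We show that every term of \eqref{eq:goal} is nonnegative.
Choose $\ell$ and $a_*$ from the following table.
\[
\begin{array}{c|c|c|c|c}
d&\ell&a_*&\frac49\bar a_*(1-\bar a_*^{\,\ell})&1-h(a_*)\\ \hline
1&1&3/8&>0.104&<0.046\\
2&2&3/10&>0.158&<0.119\\
\ge3&3&1/4&>0.192&<0.189
\end{array}
\]
All hazards are at least $a_*$. In the first two rows this follows from
$a_0\ge(1-a_0)^{d+1}$, and in the third it is the hypothesis.

Suppose first that $a_i\le1/2$. The sum $B=\sum_{j\le\ell}b_{ij}$ is at least
$1-\bar a_*^{\,\ell}$, so $B/\ell\ge0.192$ in each row. Lemma~\ref{lem:add},
convexity in $b$ and Lemma~\ref{lem:gain} give
\[
J_i(\ell)-J_i(0)\ge\ell\,\Gamma_W(a_i,B/\ell)\ge\tfrac49\,\bar a_iB\,\Delta_W .
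\]
The function $(1-h(a))/\bar a$ has derivative $(1+\log a)/\bar a^2\le0$ on
$(0,1/2]$. The table therefore shows that $\frac49\bar a_iB\ge1-h(a_i)$. By
\eqref{eq:deficit}, $J_i(\ell)\ge h(a_i)C(W)$.

Suppose next that $a_i>1/2$ and $i<m$. We have $z^2\ge z^{d+1}\ge1-z$, so
$1+z+z^2\ge2$ and $z>0.6$. Hence $i=m-1$ and $\bar a_i=z/(1+z)\in[3/8,1/2]$. The pair
$X_iX_{i+1}$ is either $10$ or $01$. Complementing both bits, which the symmetry of
$W$ permits, we find
\[
J_i(\ell)-J_i(0)\ge\Gamma_W(\bar a_i,1)\ge\tfrac29\Delta_W\ge(1-h(a_i))\Delta_W .
\]
Again, \eqref{eq:deficit} shows that the term is nonnegative.

\emph{Case 2: $d=0$.} For $k=\infty$ there is no constraint, so let $k<\infty$. Take
$\ell=1$. Here we let the gain at $i=k-1$ pay for the shortfall in all the terms.

Put $s=z^{k+1}$. The equation defining $z$ gives $z=1/(2-s)$, and
$1/2<z<0.62$. Given $G\ge k-1$, the next input is $0$ with probability $z/(1+z)$,
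and it must then be followed by a $1$. If the next input is $1$, it is followed by a
$0$ with probability $1-z$. Complementing both bits, we get from
Lemma~\ref{lem:gain} that
\begin{align*}
J_{k-1}(1)-J_{k-1}(0)&=\Gamma_W\Bigl(\frac z{1+z},1-z\Bigr)\\
&\ge\frac49\cdot\frac{1-z}{1+z}\,\Delta_W .
\end{align*}
If $k=1$, this is the only term. Both arguments of $\Gamma_W$ then lie in
$[3/8,1/2]$, and the first row of the table applies.

Let $k\ge2$. Since $\Pr(G\ge k-1)=s(1+z)/z$ and $(1-z)/z=1-s$, the gain contributes
at least $\frac49s(1-s)\Delta_W$ to \eqref{eq:goal}. By \eqref{eq:deficit} and
Lemma~\ref{lem:facts}(c), the total shortfall is at most $\Delta_W$ times
\[
\sum_{i<k}\Pr(G\ge i)(1-h(a_i))=(1-C_{0,k})\,\E L-s .
\]
The two factors satisfy
\begin{gather*}
1-C_{0,k}=-\log(1-s/2)\le\frac s{(2-s)\ln2},\\
\E L=\frac1{1-z}-\frac{(k+1)s}{1-s}=\frac{2-(k+2)s}{1-s}\le\frac{2-4s}{1-s}.
\end{gather*}
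As $2-4s\le(1-s/2)(1-s)(2-s)$, we conclude that
\begin{align*}
(1-C_{0,k})\,\E L-s&\le s\Bigl(\frac{1-s/2}{\ln2}-1\Bigr)\\
&\le\Bigl(\frac1{\ln2}-1\Bigr)s(1-s).
\end{align*}
Since $1/\ln2-1<0.443<4/9$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $d\ge1$ and $\pi=1/(d+1)$. A word in $\mathcal S_n$ has at most $\pi n$ ones. The
function $a\mapsto h(a*p)$ is concave, and it is nondecreasing on $[0,1/2]$. So
$I(X^n;Y^n)\le\sum_tI(X_t;Y_t)$ gives
\begin{equation}\label{eq:weight}
C_{d,k}(W)\le\E[h(\pi*P)-h(P)].
\end{equation}
Bounding $h$ by its tangent at $p$ gives the capacity-per-unit-cost bound
\cite{Verdu}
\begin{equation}\label{eq:weight2}
C_{d,k}(p)\le D_p/(d+1).
\end{equation}

(a) Let $u=(1-2\pi)^2$. By \eqref{eq:weight} and \eqref{eq:series}, as $p\to1/2$,
\[
\frac{C_{d,k}(p)}{1-h(p)}\le1-\frac{\Phi(uv)}{\Phi(v)}\ \longrightarrow\
1-u=\frac{4d}{(d+1)^2}.
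\]
Under the hypothesis, the limit is less than $C_{d,k}$.

For $k=\infty$, we have $1/N=(1-1/N)^{d+1}$. Since $(15/16)^{43}<1/16$, this gives
$\rho>4$ for $d\ge42$. In general, the hypothesis for $k=\infty$ is equivalent to
$\lambda^d(\lambda-1)<1$ at $\lambda=2^{4d/(d+1)^2}$. For $d=38,39,40,41$, the left
side is below $0.998$, $0.976$, $0.955$ and $0.935$, respectively.

(b) For $k=\infty$, the equation for $N$ gives $N\ln N\sim d$. Hence
$\rho\sim\log d$ and $C_{d,\infty}\sim h(\pi)$. The ratio
$(h(\pi*p)-h(p))/h(\pi)$ lies in $[0,1]$, and it tends to $0$ with $\pi$ for each
$p>0$. By \eqref{eq:weight} and dominated convergence,
\[
\limsup_{d\to\infty}C_{d,\infty}(W)/C_{d,\infty}\le\Pr(P=0).
\]
The right side is strictly less than $C(W)$ unless $W$ is a BEC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We compare $\Lambda(p)$ with $\rho h(p)$. Both vanish at $p=0$. Throughout, $N$ is
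large in terms of $\eta$, and $N/2\le\Sigma\le2N$.

Let $0<p\le2^{-(1+\eta)\Sigma/\rho}$. Then $p\le N^{-4}$, and
Lemma~\ref{lem:upperloss} gives
\[
\Lambda(p)\le\Bigl(\frac\rho{1+\eta}+A\Bigr)p\log\frac1p\le\rho\,h(p).
\]

Now let $2^{-(1-\eta)\Sigma/\rho}\le p<1/2$. Take $c$ from
Lemma~\ref{lem:lowerloss}, applied with $\eta/2$. There are three ranges.

If $p\le c/N$, then $h(p)\le p\log(e/p)$ gives
\[
\rho h(p)\le p\bigl((1-\eta)\Sigma+\rho\log e\bigr)<(1-\eta/2)p\Sigma\le\Lambda(p).
\]

If $c/N\le p\le N^{-1/2}$, we use that $\Lambda$ is nondecreasing, by channel
degradation. Then
\[
\Lambda(p)\ge\Lambda(c/N)\ge c/4>\rho\,h(N^{-1/2})\ge\rho\,h(p).
\]

Finally, let $p\ge N^{-1/2}$. The ratio $D_p/(1-h(p))$ is continuous on $(0,1/2)$.
It tends to $4$ as $p\to1/2$, and it is asymptotic to $\log(1/p)$ as $p\to0$. So for
an absolute constant $A'$,
\[
\frac{D_p}{1-h(p)}\le A'+\frac32\log\frac1p\le A'+\frac34\rho<\rho .
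\]
By \eqref{eq:weight2}, the product bound fails in this range too.

For $k=\infty$, we have $\Sigma=2\E G=2(N-1)$, $N\sim d/\ln d$ and $\rho\sim\log d$.
Thus $(\Sigma/\rho)\ln2\sim2d/\log^2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The upper bound follows from \eqref{eq:weight2} and $C_{d,k}(p)\le C_{d,k}$. For the
lower bound, we first show that as $a\to0$, uniformly in $p\in(0,1/2)$,
\begin{equation}\label{eq:sparse}
\frac{h(a*p)-h(p)}a\ge(1-o(1))\min\Bigl\{\log\frac1a,\,D_p\Bigr\}.
\end{equation}
The left side is at least $D(\bar p\,\|\,p+a\theta)$. If $p\le a\log(1/a)$, this
divergence is at least
\[
\bar p\log\frac1{p+a}-1=(1-o(1))\log\frac1a .
\]
If $p>a\log(1/a)$, we use $\ln(1+x)\le x$ and Pinsker's inequality
$D_p\ge2\theta^2/\ln2$ to get
\[
D_p-D(\bar p\,\|\,p+a\theta)\le\frac{a\theta^2}{p\bar p\ln2}\le\frac apD_p=o(D_p).
\]
This proves \eqref{eq:sparse}.

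In \eqref{eq:DP}, take $G$ uniform on $\{0,\dots,n_0-1\}$, where
$n_0=\lceil N\rceil\le m+1$. With $r=n_0-i$, we have $a_i=1/r$ and
$\Pr(G\ge i)=r/n_0$. The sum in \eqref{eq:DP} is therefore the average over
$r=1,\dots,n_0$ of the left side of \eqref{eq:sparse} at $a=1/r$.

All but a fraction $1/\rho$ of these $r$ satisfy $r\ge N/\rho$, and for them
$\log r\ge(1-o(1))\rho$. So the sum is at least $(1-o(1))\min\{\rho,D_p\}$. Finally,
$\E L=(1+o(1))(d+1)$, because $N=o(d)$ by Lemma~\ref{lem:facts}(b).
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

Wolf's product bound holds on every BMS channel when the density ratio is at most
$2$, and it fails on some BSCs when the density ratio is at least $4$. For large
density ratio, it survives on the BSC only below a very small crossover probability,
whose exponent we have determined to first order. In that regime, the DP bound of
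\cite{ZW,RK20} is within a factor $1+o(1)$ of the capacity at all noise levels.

We have not decided the conjecture for $2<\rho\le4d/(d+1)$. For $k=\infty$, this
leaves $4\le d\le37$. Closing the gap will require inputs other than the maxentropic
one, or a version of the test distribution of Lemma~\ref{lem:lowerloss} that is
accurate at moderate noise, and probably both. It would also be interesting to know
whether, for every $(d,k)$, the product bound on all BSCs implies the product bound
on all BMS channels.

\begin{thebibliography}{99}
\footnotesize
\bibitem{Immink} K.~A.~S. Immink, ``Runlength-limited sequences,'' \emph{Proc. IEEE},
vol.~78, no.~11, pp.~1745--1759, 1990.
\bibitem{Wolf} J.~K. Wolf, invited talk on the magnetic recording channel,
\emph{26th Allerton Conf. Commun., Control, and Computing}, 1988.
\bibitem{LiHan} Y.~Li and G.~Han, ``Asymptotics of input-constrained erasure channel
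capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~148--162, 2018.
\bibitem{RK22} V.~A. Rameshwar and N.~Kashyap, ``On the performance of Reed-Muller
codes over $(d,\infty)$-RLL input-constrained BMS channels,'' arXiv:2201.02035, 2022.
\bibitem{RK20} V.~A. Rameshwar and N.~Kashyap, ``Computable lower bounds for
capacities of input-driven finite-state channels,'' arXiv:2001.03423, 2020.
\bibitem{ZW} E.~Zehavi and J.~K. Wolf, ``On runlength codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~34, no.~1, pp.~45--54, 1988.
\bibitem{PK} A.~Patapoutian and P.~V. Kumar, ``The $(d,k)$ subcode of a linear block
code,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~4, pp.~1375--1382, 1992.
\bibitem{SK} S.~Shamai and Y.~Kofman, ``On the capacity of binary and Gaussian
channels with run-length-limited inputs,'' \emph{IEEE Trans. Commun.}, vol.~38,
no.~5, pp.~584--594, 1990.
\bibitem{Ordentlich} O.~Ordentlich, ``Novel lower bounds on the entropy rate of binary
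hidden Markov processes,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Thangaraj} A.~Thangaraj, ``Dual capacity upper bounds for noisy runlength
constrained channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11,
pp.~7052--7065, 2017.
\bibitem{HM} G.~Han and B.~Marcus, ``Asymptotics of input-constrained binary symmetric
channel capacity,'' \emph{Ann. Appl. Probab.}, vol.~19, no.~3, pp.~1063--1091, 2009.
\bibitem{JS} P.~Jacquet and W.~Szpankowski, ``Noisy constrained capacity for BSC
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5412--5423, 2010.
\bibitem{Pfister} H.~D. Pfister, ``The capacity of finite-state channels in the
high-noise regime,'' arXiv:1001.1214, 2010.
\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge
Univ. Press, 2008.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable
Communication}. Wiley, 1968.
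\bibitem{Massey} J.~L. Massey and P.~C. Massey, ``Conservation of mutual and directed
information,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{JP} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables
with applications,'' \emph{Ann. Statist.}, vol.~11, no.~1, pp.~286--295, 1983.
\bibitem{Verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans.
Inf. Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.
\end{thebibliography}
\end{document}
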